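# The Modified Regularization Method for the Proximal Point Algorithm with a Merely Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. Wang proved that, for a Lipschitzian and strongly monotone operator $F$, a modified regularization method for the proximal point algorithm converges strongly exactly when its regularization term tends to zero. We study this equivalence when $F$ is only monotone, continuous and bounded on bounded sets. The proximal parameters stay away from zero, the regularization parameters have infinite sum, and the errors may have a summable part and a relatively small part. We prove the equivalence under two conditions at the solution: the associated projected equation has no other rest point and no circular orbit around it, and the two operators jointly satisfy a local compactness condition. The first condition is always necessary. The second is necessary when $F$ is cocoercive up to a completely continuous term. Without compactness, the first condition characterizes weak convergence in density of bounded iterates with vanishing regularization parameters.

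## 1. Introduction

Let $H$ be a real Hilbert space and $T$ a maximal monotone operator on $H$ with zero set $S=T^{-1}(0)\neq\emptyset$. Given $F:H\to H$ and $u\in H$, one can select a zero of $T$ through the variational inequality
$$x^*\in S,\qquad \langle Fx^*-u,\,p-x^*\rangle\ge 0\quad\forall p\in S. \tag{1.1}$$

The set $S$ is usually accessible only through the resolvents $J_c=(I+cT)^{-1}$. Iterating them gives the proximal point algorithm [1], which need not converge strongly [2]. Following Lehdili and Moudafi [3], Xu [4] obtained strong convergence for the scheme $x_{n+1}=J_{c_n}((1-t_n)x_n+t_nu+e_n)$. F. Wang [5] showed that the following conditions suffice:

- (C1) $t_n\to0$;
- (C2) $\liminf_n c_n>0$;
- (C3) $c_n/c_{n+1}\to1$;
- (C4) $\sum t_n=\infty$ and $\sum\|e_n\|<\infty$.

Condition (C3) was removed in [6, 7], and errors of order $o(t_n)$ were admitted in [8].

S. Wang [9] introduced the method
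$$z_n=(I-t_nF)x_n+t_nu+e_n,\qquad x_{n+1}=J_{c_n}z_n, \tag{1.2}$$
a relative of Yamada's hybrid steepest descent method [10]. For a $k$-Lipschitzian and $\eta$-strongly monotone $F$, with (C2)–(C4) and eventually $t_n\le\eta/k^2-\epsilon$, Theorem 3.4 of [9] states that
$$z_n\to x^*\iff t_n(u-Fx_n)\to0. \tag{1.3}$$

Weaker assumptions on $F$ are known for related schemes. In finite dimensions, Ogura and Yamada [11] treated paramonotone Lipschitzian operators over bounded fixed point sets, Cabot [12] treated convex minimization, and Cegielski et al. [13] treated non-Lipschitzian operators that are strongly monotone near the constraint set. In Hilbert space, weak convergence for convex bilevel problems follows from growth or summability conditions on the lower-level problem [14, 15]. These are sufficient conditions, and they do not cover skew operators or typical saddle operators $F$. Two questions arise.

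*Question 1.* For which individual problems $(T,F,u)$ with monotone $F$ does (1.3) hold?

*Question 2.* What convergence remains when neither operator supplies compactness?

We call a run of (1.2), from any $x_0\in H$, *admissible* if $t_n,c_n>0$, (C2) holds, and

- (C4′) $\sum t_n=\infty$ and $\|e_n\|\le\alpha_n+\beta_n\min\{t_n,1\}$, where $\alpha_n,\beta_n\ge0$, $\sum\alpha_n<\infty$ and $\beta_n\to0$.

Our answers involve the projected equation
$$y(s)\in S,\qquad\langle y'(s)+Fy(s)-u,\,p-y(s)\rangle\ge0\quad\forall p\in S,\ s\ge0, \tag{1.4}$$
and two conditions at a solution $x^*$ of (1.1).

- **(N)** If $y(s)=x^*+a\cos\omega s+b\sin\omega s$ solves (1.4), where $a,b\in H$ and $\omega\in\mathbb R$, then $y\equiv x^*$.
- **(K)** If $w_j\rightharpoonup x^*$, $w_j-J_1w_j\to0$ and $\langle Fw_j-Fx^*,w_j-x^*\rangle\to0$, then $w_j\to x^*$.

The case $\omega=0$ of (N) says that $x^*$ is the only solution of (1.1), and the other cases exclude circular orbits. Condition (K) is a one-point form of Browder's condition $(S)_+$, tested only on approximate zeros of $T$. It holds if $\dim H<\infty$, if $J_1$ is compact, or if $F$ is strongly monotone.

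Let $F$ be monotone, continuous and bounded on bounded sets. We prove that (N) and (K) imply (1.3) for all admissible runs, with no error bound for $T$ and no boundedness assumption on the iterates. Condition (N) is necessary for this conclusion. Condition (K) is necessary when $F$ is cocoercive up to a completely continuous term. This settles Question 1 for a class containing the operators of [9], all Lipschitzian convex gradients, and all continuous monotone maps in finite dimensions. For Question 2, we show that (N) alone characterizes weak convergence in density of bounded admissible runs with $t_n\to0$.

The idea that isometric motions obstruct convergence comes from the work of Dafermos and Slemrod [16] on contraction semigroups. Invariant measures were used to study perturbed orbits in [17], and the link between continuous spectrum and convergence in density goes back to [18]. Our iterates are not known to be bounded or to approach $S$ in norm. We handle this through an inequality that is affine in the trajectory and therefore survives rescaling, averaging and weak limits.

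## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, the positive part of a number $a$ by $a^+$, and the normal cone of $S$ by $N_S$. A map $F_0$ is *cocoercive* if $\langle F_0x-F_0y,x-y\rangle\ge\beta\|F_0x-F_0y\|^2$ for some $\beta>0$ and all $x,y$. A map $F_1$ is *completely continuous* if $w_j\rightharpoonup w$ implies $F_1w_j\to F_1w$.

Put $R_c=I-J_c$. We use the following standard facts [19]. The set $S$ is closed and convex. The maps $J_c$ and $R_c$ are firmly nonexpansive, so for $p\in S$,
$$\|J_cx-p\|^2\le\|x-p\|^2-\langle R_cx,x-p\rangle,\qquad \langle R_cx,x-p\rangle\ge\|R_cx\|^2. \tag{2.1}$$
Moreover, $w_j\rightharpoonup w$ and $R_cw_j\to0$ imply $w\in S$.

**Lemma 2.1.** *If $c\ge\gamma>0$, then $\|R_\gamma x\|\le\|R_cx\|\le(c/\gamma)\|R_\gamma x\|$.*

*Proof.* Let $a=R_cx$ and $b=R_\gamma x$. Monotonicity of $T$ gives $\langle a/c-b/\gamma,b-a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a\|-\|b\|)(\|a\|/c-\|b\|/\gamma)\le0$. □

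**Lemma 2.2.** *Let $\gamma,r>0$, and let $\mathcal C$ be a norm compact subset of the graph of $N_S$. There is a function $\kappa\ge0$ with $\kappa(t)\to0$ as $t\downarrow0$ such that*
$$\langle v,x-w\rangle\le\kappa(t)+\frac{\|R_\gamma x\|^2}{8t}\qquad\text{for }(w,v)\in\mathcal C,\ \|x\|\le r,\ t>0.$$

*Proof.* Let $\kappa(t)$ be the least nonnegative number for which this holds. If $\kappa(t)\not\to0$, there are $\epsilon>0$, $(w_j,v_j)\in\mathcal C$ and bounded $x_j$ with $R_\gamma x_j\to0$ and $\langle v_j,x_j-w_j\rangle\ge\epsilon$. Along a subsequence, $(w_j,v_j)\to(w,v)\in\mathcal C$ and $x_j\rightharpoonup x\in S$. Then $\langle v,x-w\rangle\ge\epsilon$, contrary to $v\in N_S(w)$. □

**Lemma 2.3.** *If $G:H\to H$ is monotone and $M=\sup_{\|w\|\le1}\|Gw\|<\infty$, then*
$$\|Gx\|\le\langle Gx,x\rangle+M(\|x\|+1)\quad\forall x\in H.$$

*Proof.* For $Gx\ne0$, expand $\langle Gx-Gw,x-w\rangle\ge0$ with $w=Gx/\|Gx\|$. □

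**Lemma 2.4** (Bochner and Wiener; see [20]). *A continuous positive definite function $\phi$ on $\mathbb R$ has the form $\phi(s)=\int e^{is\lambda}\,d\mathfrak m(\lambda)$ with a finite positive measure $\mathfrak m$. If $\mathfrak m$ has no atoms, then $L^{-1}\int_{-L}^L|\phi|^2\to0$ as $L\to\infty$.*

## 3. Main Results

Throughout this section, **$T$ is maximal monotone, $F:H\to H$ is monotone, continuous and bounded on bounded sets, and $x^*$ solves (1.1).** In the two propositions and in all proofs, we translate so that $x^*=0$. We write $G=F-u$ and $d=G0$, and take $M$ from Lemma 2.3. Then
$$-d\in N_S(0),\qquad\langle Gp,p\rangle\ge\langle d,p\rangle\ge0\quad\forall p\in S. \tag{3.1}$$

Let $\mathcal Y$ be the set of bounded Lipschitzian curves $y:[0,\infty)\to S$ such that
$$\langle y(s+\ell)-y(s),p\rangle\ge\int_s^{s+\ell}\langle Gp,y(\sigma)-p\rangle\,d\sigma\qquad\forall p\in S,\ s,\ell\ge0. \tag{3.2}$$
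This set is convex and invariant under forward shifts. Wherever $y\in\mathcal Y$ is differentiable, and hence almost everywhere,
$$\langle y'(s),p\rangle\ge\langle Gp,y(s)-p\rangle\quad\forall p\in S. \tag{3.3}$$
Taking $p=y(s)$ shows that $\|y\|$ is nondecreasing.

**Proposition 3.1.** *Assume (N). Let $y\in\mathcal Y$, and suppose that $\langle y(s),y(s+\ell)\rangle$ is independent of $s$ for each $\ell\ge0$. Then $L^{-1}\int_0^L\langle y(s),f\rangle^2ds\to0$ as $L\to\infty$, for every $f\in H$.*

*Proof.* Write $\langle y(s),y(s')\rangle=\phi(s-s')$. The function $\phi$ is continuous and positive definite. Let $\mathfrak m$ be its measure from Lemma 2.4. The assignment $y(s)\mapsto e^{is\lambda}$ extends to a linear isometry from the closed span of the curve, in the complexification of $H$, into $L^2(\mathfrak m)$. By dominated convergence in $L^2(\mathfrak m)$, the limits
$$\hat y(\omega)=\lim_{L\to\infty}\frac1L\int_0^Le^{-i\omega s}y(s)\,ds$$
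exist in norm, and $\|\hat y(\omega)\|^2=\mathfrak m(\{\omega\})$.

Averages of shifts of $y$ against probability densities belong to $\mathcal Y$, as do their pointwise limits. Uniform densities on $[0,L]$ show that the constant $\hat y(0)$ belongs to $\mathcal Y$. For $\omega\neq0$, densities proportional to $1+\cos\omega\sigma$ on $[0,L]$ show the same for
$$s\mapsto\hat y(0)+\operatorname{Re}\big(e^{i\omega s}\hat y(\omega)\big).$$

Let $w$ be any of these limit curves. Its norm is periodic and nondecreasing, so $\langle w',w\rangle=0$. Thus (3.3) reads $\langle w'+Gp,p-w\rangle\ge0$ for $p\in S$. Following Minty, replace $p$ by $w+\tau(p-w)$, divide by $\tau$ and let $\tau\downarrow0$. This shows that $w$ solves (1.4). Condition (N) now gives first $\hat y(0)=0$ and then $\hat y(\omega)=0$ for all $\omega$.

Hence $\mathfrak m$ has no atoms. Bounding the operator $L^{-1}\int_0^L y\otimes y$ by its Hilbert–Schmidt norm and using Lemma 2.4, we get
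$$\frac1L\int_0^L\langle y(s),f\rangle^2ds\le\|f\|^2\Big(\frac1{L^2}\int_0^L\!\!\int_0^L\phi(s-s')^2\,ds\,ds'\Big)^{1/2}\to0.\qquad\square$$

Call a nonnegative sequence *negligible* if it is bounded by the sum of a summable sequence and a sequence that is $o(t_n)$. The next result transfers Proposition 3.1 to rescaled iterates.

**Proposition 3.2.** *Assume (N). Consider an admissible run with $t_n\to0$ and $h_n:=t_nGx_n\to0$. Put $\gamma=\inf_n c_n$ and $R=R_\gamma$, and let $r>0$. There are an index $N_0$ and a negligible sequence $\{\varepsilon_n\}$ with the following properties.*

*(i) If $n\ge N_0$, $0<\theta\le1$ and $\|\theta x_n\|\le r$, then $\theta\|x_{n+1}\|^2\le\theta\|x_n\|^2+2\varepsilon_n$.*

*(ii) Let $I_j=\{m_j,\dots,n_j-1\}$ with $m_j\ge N_0$ and $L_j:=\sum_{n\in I_j}t_n\to\infty$. Let $0<\theta_j\le1$ and write $\xi_n=\theta_jx_n$. Suppose that $\|\xi_n\|\le r$ on $I_j$ and that $\theta_j(\|x_{m_j}\|^2-\|x_{n_j}\|^2)$ is bounded above. Then, for every $f\in H$,*
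$$\frac1{L_j}\sum_{n\in I_j}t_n\Big(|\langle\xi_n,f\rangle|+\langle G\xi_n-d,\xi_n\rangle+\|R\xi_n\|^2\Big)\to0. \tag{3.4}$$

*Proof.* Choose $N_0$ so that $t_n\le1$ and $\|h_n\|\le1/4$ for $n\ge N_0$. With $\kappa$ from Lemma 2.2 for $\mathcal C=\{(0,-d)\}$, define the negligible sequences
$$\varepsilon_n'=2\|e_n\|^2+2M(2r+1)t_n\|h_n\|,\qquad\varepsilon_n=\varepsilon'_n+r\|e_n\|+t_n\kappa(t_n).$$

*Step 1: estimates for one iteration.* Let $n$ and $\theta$ be as in (i), and set
$$\xi_n=\theta x_n,\qquad E_n=\tfrac\theta2\|x_n\|^2,\qquad q_n=\langle Gx_n-d,\xi_n\rangle.$$
Define $\xi_{n+1}$ and $E_{n+1}$ with the same $\theta$. Monotonicity along the ray through $x_n$ gives $q_n\ge\langle G\xi_n-d,\xi_n\rangle\ge0$. Lemma 2.3 gives $\theta\|Gx_n\|\le q_n+M(2r+1)$. Since $z_n-x_n=e_n-h_n$, it follows that
$$\theta\|z_n-x_n\|^2\le\tfrac12t_nq_n+\varepsilon_n'. \tag{3.5}$$
By monotonicity of $R_{c_n}$, (2.1) and Lemma 2.1,
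$$\langle R_{c_n}z_n,\theta z_n\rangle\ge\langle R_{c_n}(\theta z_n),\theta z_n\rangle\ge\|R(\theta z_n)\|^2\ge\tfrac12\|R\xi_n\|^2-\theta\|z_n-x_n\|^2.$$
Therefore (2.1) with $p=0$ yields
$$E_{n+1}\le E_n-t_nq_n-t_n\langle d,\xi_n\rangle+r\|e_n\|+\theta\|z_n-x_n\|^2-\tfrac14\|R\xi_n\|^2.$$
Using (3.5) and Lemma 2.2, we obtain
$$D_n:=E_n-E_{n+1}+\varepsilon_n\ge\tfrac12t_nq_n+\tfrac18\|R\xi_n\|^2. \tag{3.6}$$
This proves (i).

For $p\in S$, monotonicity and (3.1) give
$$\theta\langle Gx_n,x_n-p\rangle\ge\langle Gp,\xi_n-\theta p\rangle\ge\langle Gp,\xi_n-p\rangle.$$
Expanding $\frac\theta2\|x_{n+1}-p\|^2\le\frac\theta2\|z_n-p\|^2$ and using (3.5) and (3.6), we find
$$\begin{aligned}t_n\langle Gp,\xi_n-p\rangle-\langle\xi_{n+1}-\xi_n,p\rangle&\le E_n-E_{n+1}+(r+\|p\|)\|e_n\|+\tfrac\theta2\|z_n-x_n\|^2\\&\le2D_n+\|p\|\|e_n\|.\end{aligned} \tag{3.7}$$

*Step 2: passage to continuous time.* Assume the hypotheses of (ii). Every negligible sequence has sum $o(L_j)$ over $I_j$. By telescoping, $\sum_{I_j}D_n=o(L_j)$. In view of (3.6), only the first term of (3.4) remains to be treated.

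Let $\sigma_n=\sum_{k=m_j}^{n-1}t_k$. Define $\xi^j(s)=\xi_n$ on $[\sigma_n,\sigma_{n+1})$ for $n\in I_j$, and $\xi^j(s)=0$ for $s\ge L_j$. Denote the mean over $s\in[0,L_j]$ by $\mathbb M_j$. Bounded shifts change the means of uniformly bounded functions by $O(1/L_j)$.

We know that $\mathbb M_j\|R\xi^j\|^2\to0$. Apply Lemma 2.2, letting first $j\to\infty$ and then $t\downarrow0$, to get
$$\mathbb M_j\langle v,\xi^j-w\rangle^+\to0\qquad\text{for }w\in S,\ v\in N_S(w). \tag{3.8}$$

For $p\in S$ and $\ell\ge0$, put $C_p=\|Gp\|(r+\|p\|)$ and
$$\Delta^j_{p,\ell}(s)=\Big(\int_s^{s+\ell}\langle Gp,\xi^j(\sigma)-p\rangle\,d\sigma-\langle\xi^j(s+\ell)-\xi^j(s),p\rangle\Big)^+.$$
Suppose that $s\in[\sigma_k,\sigma_{k+1})$ and $s+\ell\in[\sigma_l,\sigma_{l+1})$ with $k,l\in I_j$. Summing (3.7) over $k\le n<l$ gives
$$\Delta^j_{p,\ell}(s)\le C_p(t_k+t_l)+\sum_{n:\ s<\sigma_{n+1}\le s+\ell}(2D_n+\|p\|\|e_n\|).$$
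The integral of this bound over $[0,L_j-\ell)$ is at most
$$2C_p\sum_{I_j}t_n^2+\ell\sum_{I_j}(2D_n+\|p\|\|e_n\|)=o(L_j).$$
The remaining interval contributes $O(1)$, so
$$\mathbb M_j\Delta^j_{p,\ell}\to0. \tag{3.9}$$

*Step 3: local averages.* Fix $\delta>0$ and let $y^j(s)=\delta^{-1}\int_0^\delta\xi^j(s+\sigma)\,d\sigma$. We show that
$$\mathbb M_j\langle y^j,f\rangle^2\to0\quad\forall f\in H. \tag{3.10}$$

Let $B$ be the closed ball of radius $r$ about $0$ in the closed span of $\{x_n\}$, with the weak topology. It is compact and metrizable. Let $X$ be the set of maps $[0,\infty)\to B$ that are $(2r/\delta)$-Lipschitzian in norm, with the topology of pointwise convergence. This space is compact. It is also metrizable, since its elements are determined by their values at rational times.

Let $\mu_j$ be the distribution of $y^j(s+\cdot)\in X$ when $s$ is uniform on $[0,L_j]$. Let $\mu$ be any weak-star cluster point of $\{\mu_j\}$. As in the Krylov–Bogolyubov argument, $\mu$ is a shift-invariant probability measure, because shifts are continuous and $L_j\to\infty$.

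For fixed $p,s,\ell$, consider the positive part of the right side of (3.2) minus its left side. This is a continuous function on $X$. By Jensen's inequality and (3.9), its $\mu$-integral is zero, so it vanishes on $\operatorname{supp}\mu$. By (3.8), the same is true of $y\mapsto\langle v,y(s)-w\rangle^+$ whenever $v\in N_S(w)$. Since $S$ is the intersection of its supporting half-spaces, $\operatorname{supp}\mu\subset\mathcal Y$.

If $y\in\mathcal Y$, then $\frac12(y+y(\cdot+\ell))\in\mathcal Y$, so $\|y(s)+y(s+\ell)\|$ is nondecreasing in $s$. This quantity is a bounded Borel function of $y$, and its $\mu$-integral does not depend on $s$. Using rational $s,\ell$ and then continuity, we conclude that for $\mu$-almost every $y$ it is independent of $s$ for all $\ell\ge0$. The case $\ell=0$ shows that $\|y\|$ is constant. Hence $\langle y(s),y(s+\ell)\rangle$ is independent of $s$ as well.

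Invariance, Proposition 3.1 and dominated convergence now give
$$\int\langle y(0),f\rangle^2d\mu=\lim_{L\to\infty}\int\frac1L\int_0^L\langle y(s),f\rangle^2\,ds\,d\mu=0.$$
Since $\mu$ was an arbitrary cluster point, (3.10) follows.

*Step 4: removal of the averaging.* For $p\in S$, the definition of $\Delta^j_{p,\ell}$ gives
$$\langle\xi^j(s),p\rangle\le\langle y^j(s),p\rangle+C_p\delta+\frac1\delta\int_0^\delta\Delta^j_{p,\ell}(s)\,d\ell.$$
By (3.9), (3.10) and dominated convergence, $\limsup_j\mathbb M_j\langle\xi^j,p\rangle^+\le C_p\delta$. As $\delta$ is arbitrary, $\mathbb M_j\langle\xi^j,p\rangle^+\to0$.

Let $\nu$ be a cluster point of the distributions of $\xi^j(s)$ on $B$, and let $x\in\operatorname{supp}\nu$. We have just shown that $\langle x,p\rangle\le0$ for all $p\in S$, and (3.8) shows that $x\in S$. Taking $p=x$ gives $x=0$. These distributions therefore converge to the point mass at $0$, and $\mathbb M_j|\langle\xi^j,f\rangle|\to0$. □

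We can now answer Question 2.

**Theorem 3.3.** *Condition (N) holds if and only if every bounded admissible run with $t_n\to0$ converges weakly in density to $x^*$, in the sense that*
$$\frac{\sum_{k\le n}t_k|\langle x_k-x^*,f\rangle|}{\sum_{k\le n}t_k}\to0\quad\forall f\in H. \tag{3.11}$$
*If (N) fails, then (3.11) fails for such a run with $c_n=1$ and $e_n=0$.*

*Proof.* Assume (N). For a bounded run with $t_n\to0$ we have $t_nGx_n\to0$. Apply Proposition 3.2(ii) with $\theta_j=1$, $m_j=N_0$ and $n_j=N_0+j$.

Conversely, let $y\not\equiv0$ be a curve violating (N), and put $v=-y'-Gy$. The pairs $(y(s),v(s))$ form a compact subset of the graph of $N_S$. Let $\|x-y(s)\|\le1$, $0<t\le1$ and $z=x-tGx$. Taylor's formula and monotonicity give, uniformly in $s$ and $x$,
$$\begin{aligned}\|z-y(s+t)\|^2&=\|x-y(s)\|^2-2t\langle Gx+y'(s),x-y(s)\rangle+O(t^2)\\&\le\|x-y(s)\|^2+2t\langle v(s),z-y(s)\rangle+O(t^2).\end{aligned}$$
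By (2.1) and Lemma 2.2, there is a function $\kappa_1\ge0$, tending to $0$ at $0$, such that
$$\|J_1z-y(s+t)\|^2\le\|x-y(s)\|^2+t\kappa_1(t). \tag{3.12}$$

Choose a unit vector $f$ and $\epsilon\in(0,1)$ such that the mean value of the periodic function $|\langle y,f\rangle|$ exceeds $\epsilon$. Choose $\tau_i\downarrow0$ in $(0,1]$ with $\kappa_1(\tau_i)\le2^{-i-1}\epsilon^2$ for $i\ge1$. Form $\{t_n\}$ by repeating each $\tau_i$ exactly $\lceil1/\tau_i\rceil$ times. Then $\sum t_n=\infty$ and $\sum t_n\kappa_1(t_n)\le\epsilon^2$.

Start at $x_0=y(0)$, with $c_n=1$ and $e_n=0$, and let $s_n=\sum_{k<n}t_k$. Induction using (3.12) gives $\|x_n-y(s_n)\|\le\epsilon$ for all $n$. Since $t_n\to0$, the weighted means of $|\langle y(s_n),f\rangle|$ tend to the mean value above. Thus (3.11) fails. □

Our main theorem addresses Question 1.

**Theorem 3.4.** *Let $T$ be maximal monotone, let $F:H\to H$ be monotone, continuous and bounded on bounded sets, and let $x^*$ solve (1.1). Consider the statement*

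**(W)** *for every admissible run of (1.2), $z_n\to x^*$ if and only if $t_n(u-Fx_n)\to0$.*

*(a) Conditions (N) and (K) imply (W). In the convergent case, also $x_n\to x^*$.*

*(b) Statement (W) implies (N), even if it is required only for runs with $c_n=1$, $e_n=0$ and $t_n\to0$.*

*(c) If $F$ is the sum of a cocoercive map and a completely continuous map, then (W) holds if and only if both (N) and (K) hold.*

*Proof.* For an admissible run we have $e_n\to0$. If $z_n\to0$, then $\|x_{n+1}\|\le\|z_n\|\to0$, and so $h_n=t_nGx_n=x_n-z_n+e_n\to0$. This is the elementary implication, as in [9]. For the rest of (a), assume (N), (K) and $h_n\to0$.

*Step 1: reduction to $t_n\to0$.* Since $\sum t_n=\infty$, we can split the indices into consecutive finite blocks such that the sum of $\min\{t_n,1/i\}$ over the $i$th block is at least $1$. On that block, put
$$b_n=\min\Big\{1,\max\big\{1/i,\sqrt{\|h_n\|+\beta_n}\big\}\Big\},\qquad t_n'=\min\{t_n,b_n\}.$$
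Then $t_n'\to0$, $\sum t_n'=\infty$ and $t_n'Gx_n\to0$. The same sequences $\{x_n\}$ and $\{z_n\}$ satisfy (1.2) with parameters $t_n'$ and errors $e_n'=e_n-(t_n-t_n')Gx_n$. Considering the cases $t_n\le b_n$ and $t_n>b_n$ gives
$$\|e'_n\|\le\alpha_n+\frac{\|h_n\|+\beta_n}{b_n}\,t_n'=\alpha_n+o(t_n').$$
We may therefore assume $t_n\to0$.

*Step 2: choice of intervals.* Suppose that $x_n\not\to0$.

- If $\{x_n\}$ is bounded, take $r=\sup_n\|x_n\|$, $\theta_j=1$, and $n_j\to\infty$ with $\|x_{n_j}\|\ge\rho$ for some $\rho>0$.
- If it is unbounded, take $n_j\to\infty$ with $\|x_{n_j}\|=\max_{n\le n_j}\|x_n\|\ge1$, and put $\theta_j=1/\|x_{n_j}\|$ and $r=\rho=1$.

In both cases $\|\theta_jx_{n_j}\|\ge\rho$, and for all $n\le n_j$,
$$\|\theta_jx_n\|\le r,\qquad\theta_j(\|x_n\|^2-\|x_{n_j}\|^2)\le r^2.$$

Take $\{\varepsilon_n\}$ from Proposition 3.2. For fixed $L$, consider the shortest interval of indices ending at $n_j-1$ on which the sum of the $t_n$ is at least $L$. Its left endpoint tends to infinity with $j$, and the sum of the $\varepsilon_n$ over it tends to $0$. A diagonal choice gives $m_j\to\infty$ with $L_j\to\infty$ and $\sum_{I_j}\varepsilon_n\to0$. By Proposition 3.2(i), for large $j$,
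$$\|\theta_jx_n\|^2\ge\rho^2-2\sum_{k\in I_j}\varepsilon_k\ge\rho^2/2\qquad\forall n\in I_j. \tag{3.13}$$

*Step 3: proof of (a).* Let $\{f_i\}$ be dense in the unit ball of the closed span of $\{x_n\}$, and define
$$\Lambda(w)=\sum_{i\ge1}2^{-i}|\langle w,f_i\rangle|+\langle Gw-d,w\rangle+\|Rw\|^2.$$
By (3.4), the weighted mean of $\Lambda(\theta_jx_n)$ over $I_j$ tends to $0$. Choose $k_j\in I_j$ such that $w_j=\theta_jx_{k_j}$ satisfies $\Lambda(w_j)\to0$. Then $w_j\rightharpoonup0$ and $\langle Fw_j-F0,w_j\rangle\to0$, and Lemma 2.1 gives $R_1w_j\to0$. Condition (K) yields $w_j\to0$, contradicting (3.13). Hence $x_n\to0$ and $z_n=x_n-h_n+e_n\to0$.

*Step 4: proof of (b).* If (N) fails, Theorem 3.3 provides a bounded admissible run with $c_n=1$, $e_n=0$, $t_n\to0$ and $x_n\not\to0$. For this run, $h_n\to0$ but $z_n\not\to0$.

*Step 5: proof of (c).* It remains to show that (W) fails when (K) fails. After passing to a subsequence, we then have $w_j\rightharpoonup0$ with
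$$R_1w_j\to0,\qquad\langle Gw_j-d,w_j\rangle\to0,\qquad0<\rho\le\|w_j\|\le r.$$
Write $F=F_0+F_1$, with $F_0$ cocoercive and $F_1$ completely continuous. Since $F_1w_j\to F_10$, we get $\langle F_0w_j-F_00,w_j\rangle\to0$. Thus $F_0w_j\to F_00$ and $Gw_j\to d$.

Let $\|x-w_j\|\le3r$, $t,\epsilon\in(0,1]$ and $z=x-tGx-t\epsilon(x-w_j)$. Firm nonexpansiveness of $J_1$ and monotonicity of $G$ give
$$\begin{aligned}\|J_1z-w_j\|^2&\le\|z-w_j\|^2-\|R_1z\|^2+o(1),\\ \|z-w_j\|^2&\le(1-2t\epsilon)\|x-w_j\|^2-2t\langle Gw_j,x-w_j\rangle+O(t^2).\end{aligned}$$
Also $\langle Gw_j,x-w_j\rangle=\langle d,z\rangle+O(t)+o(1)$. Here $o(1)$ refers to $j\to\infty$, and all estimates are uniform in the other variables. By Lemma 2.2,
$$\|J_1z-w_j\|^2\le(1-2t\epsilon)\|x-w_j\|^2+t\kappa_2(t)+\zeta_j, \tag{3.14}$$
where $\kappa_2(t)\to0$ as $t\downarrow0$ and $\zeta_j\to0$.

Starting from $x_0=0$, we construct a run with $c_n=1$ in blocks. For block $i\ge1$, set $\epsilon=1/i$. Choose $0<t\le1/(2i)$ with $\kappa_2(t)\le\epsilon\rho^2/8$, and then $j$ with $\zeta_j\le t\epsilon\rho^2/8$. Use $t_n=t$ and $e_n=-t\epsilon(x_n-w_j)$ throughout the block. Then (3.14) gives
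$$\|x_{n+1}-w_j\|^2\le(1-2t\epsilon)\|x_n-w_j\|^2+2t\epsilon\,\rho^2/8.$$
The distance to $w_j$ stays at most $3r$ and is eventually at most $\rho/2$. End the block when this has happened and at least $1/t$ steps have been made. The final point has norm at least $\rho/2$. It lies within $3r$ of every $w_{j'}$, so the construction continues.

The resulting run is bounded, with $t_n\to0$, $\sum t_n=\infty$ and $\|e_n\|=o(t_n)$. It is therefore admissible and has $h_n\to0$. But $x_n\not\to0$, so $z_n\not\to0$. □

The next corollary gives a geometric test for (N).

**Corollary 3.5.** *Assume (K), and let $x^*$ be the only solution of (1.1). If the set*
$$Z=\{x\in S:\langle Fx-Fx^*,x-x^*\rangle=0\}$$
*contains no circle of positive radius centered at $x^*$, then (W) holds. In particular, (W) holds if $x^*$ is an extreme point of $S$.*

*Proof.* Suppose that $y$ violates (N). By uniqueness, $\omega\ne0$. Taking $p=0$ in (1.4) and using (3.1), we have
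$$\tfrac12(\|y\|^2)'\le-\langle Gy-d,y\rangle-\langle d,y\rangle\le0.$$
By periodicity, all these terms vanish. Thus $y$ has constant norm, so it describes a circle centered at $0$, and this circle lies in $Z$. This is excluded, and Theorem 3.4(a) applies. □

**Remark 3.6.** If $F$ is strongly monotone, then the solution is unique, (K) holds and $Z=\{x^*\}$. Corollary 3.5 therefore contains [9, Theorem 3.4], and it dispenses with Lipschitz continuity, (C3) and the upper bound on $t_n$. For general monotone $F$ we do not claim that (K) is necessary. Its necessity in Theorem 3.4(c) uses the errors of order $o(t_n)$ allowed by (C4′).

The right side of (1.3) can be enforced by normalizing the steps, a classical device also used in [13].

**Corollary 3.7.** *Assume (N), (K), (C2) and $\sum\|e_n\|<\infty$. Let $\lambda_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. If $t_n=\lambda_n/\max\{1,\|Fx_n-u\|\}$, then $x_n\to x^*$ for every $x_0\in H$.*

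*Proof.* Since $\|h_n\|\le\lambda_n\to0$, it suffices to prove $\sum t_n=\infty$. Put $a_n=\max\{1,\|x_n\|\}$. For large $n$, Lemma 2.3 gives
$$\|x_n-h_n\|^2\le a_n^2-2\|h_n\|+4Mt_na_n+\|h_n\|^2\le(a_n+2Mt_n)^2.$$
Hence $a_{n+1}\le a_n+2Mt_n+\|e_n\|$. If $\sum t_n<\infty$, then $\{x_n\}$ and $\{Gx_n\}$ are bounded. It follows that $\inf_n t_n/\lambda_n>0$, which contradicts $\sum\lambda_n=\infty$. □

In the first example, $\langle Fx-Fy,x-y\rangle$ vanishes identically and convergence depends only on the position of the solution.

**Example 3.8.** Let $H=\mathbb C$, viewed as $\mathbb R^2$, and $Fx=ix$. Let $T$ be any maximal monotone operator whose zero set is the closed unit disc. If $|u|<1$, then $x^*=-iu$, and $x^*+\rho e^{-is}$ solves (1.4) for small $\rho>0$. If $|u|\ge1$, the nonempty convex solution set of (1.1) misses the open disc, so it consists of one extreme point. By Theorem 3.4(b) and Corollary 3.5, (W) holds exactly when $|u|\ge1$.

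**Example 3.9.** Let $A$ be Lipschitzian and strongly monotone on a Hilbert space $H_1$, let $T_1$ be maximal monotone on $H_1$, and let $Q:H_1\to\mathbb R^m$ be bounded and linear. On $H=H_1\times\mathbb R^m$, put
$$F(x,\lambda)=(Ax+Q^*\lambda,\,-Qx),\qquad T(x,\lambda)=T_1x\times\{0\},\qquad u=(u_1,-b).$$
Then (1.1) is the multiplier formulation of the problem of [9] with the extra constraint $Qx=b$. The operator $F$ is monotone but not strictly monotone.

Suppose that a solution exists. Condition (K) holds because $A$ is strongly monotone and $m$ is finite. On a circle as in the proof of Corollary 3.5, the first component equals that of the solution. Equation (1.4) then gives $\lambda'=Qx-b=0$, so there is no circular orbit. Thus (W) holds exactly when the multiplier is unique.

The last example shows that (K) cannot be omitted from Theorem 3.4(a), and that (3.11) cannot be replaced by weak convergence.

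**Example 3.10.** Let $\mathfrak m$ be the Cantor measure on $[0,1]$, and regard $H=L^2(\mathfrak m;\mathbb C)$ as a real Hilbert space. Take $T=0$, $u=0$, $x^*=0$ and $(Fx)(\lambda)=i\lambda x(\lambda)$. A curve as in (N) satisfies $(\lambda^2-\omega^2)y(s)=0$ almost everywhere. Since $\mathfrak m$ has no atoms, (N) holds.

Let $x_0=1$, $t_n=1/(n+1)$, $c_n=1$, $e_n=0$ and $s_n=\sum_{k<n}t_k$. Then
$$x_n(\lambda)=e^{-is_n\lambda}\psi_n(\lambda),\qquad\psi_n(\lambda)=\prod_{k<n}(1-it_k\lambda)e^{it_k\lambda}.$$
The functions $\psi_n$ converge uniformly to some $\psi$ with $|\psi|\ge1$. The run is therefore bounded, and $t_nFx_n\to0$. For $f=1/\overline\psi$,
$$\langle x_n,f\rangle=g(s_n)+o(1),\qquad g(s)=\int\cos(s\lambda)\,d\mathfrak m(\lambda)=\cos(s/2)\prod_{j\ge1}\cos(3^{-j}s).$$
The function $g$ is Lipschitzian, and $g(2\pi3^k)=g(2\pi)\ne0$ for all $k\ge0$. Since $s_n\to\infty$ and $s_{n+1}-s_n\to0$, the sequence $\{x_n\}$ does not converge weakly to $0$.

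## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, 1976.

[2] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control Optim.*, vol. 29, 1991.

[3] N. Lehdili and A. Moudafi, "Combining the proximal algorithm and Tikhonov regularization," *Optimization*, vol. 37, 1996.

[4] H. K. Xu, "A regularization method for the proximal point algorithm," *J. Global Optim.*, vol. 36, 2006.

[5] F. Wang, "A note on the regularized proximal point algorithm," *J. Global Optim.*, vol. 50, 2011.

[6] F. Wang and H. Cui, "On the contraction-proximal point algorithms with multi-parameters," *J. Global Optim.*, vol. 54, 2012.

[7] C. Tian and Y. Song, "Strong convergence of a regularization method for Rockafellar's proximal point algorithm," *J. Global Optim.*, vol. 55, 2013.

[8] O. A. Boikanyo and G. Moroşanu, "A proximal point algorithm converging strongly for general errors," *Optim. Lett.*, vol. 4, 2010.

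[9] S. Wang, "A modified regularization method for the proximal point algorithm," *J. Appl. Math.*, Article ID 567948, 2012.

[10] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, 2001.

[11] N. Ogura and I. Yamada, "Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping," *Numer. Funct. Anal. Optim.*, vol. 24, 2003.

[12] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM J. Optim.*, vol. 15, 2005.

[13] A. Cegielski, A. Gibali, S. Reich, and R. Zalas, "An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space," arXiv:1304.0690, 2013.

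[14] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *J. Differential Equations*, vol. 248, 2010.

[15] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett, "Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics," arXiv:2505.14389, 2025.

[16] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, 1973.

[17] M. Benaïm and S. J. Schreiber, "Ergodic properties of weak asymptotic pseudotrajectories for semiflows," *J. Dynam. Differential Equations*, vol. 12, 2000.

[18] B. O. Koopman and J. von Neumann, "Dynamical systems of continuous spectra," *Proc. Natl. Acad. Sci. USA*, vol. 18, 1932.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

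[20] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed., Cambridge University Press, 2004.
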